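\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\Ban}{Ban}

\title{Prediction rules too wild for uniform convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vovk's Banach-space method for on-line regression competes with any class of prediction rules that is uniformly close to a ball in a uniformly convex function space. We show that it misses classes that are learnable at the Hilbert-space rate. We construct a Banach space of continuous functions on $[0,1]$ that admits a regret term of $O(N^{-1/2})$, although no ball in any uniformly convex function space approximates its unit ball better than the zero function does. We also find the worst-case price of the method. For a class of $K$ rules, the best bound supplied by the martingale averages of an ambient space exceeds the sequential Rademacher complexity of the class by a factor of $O(\sqrt{\ln K/\ln\ln K})$, and our example attains this order.
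\end{abstract}

\section{Introduction}

In on-line regression with bounded labels and square loss, the average loss over $N$ examples can be kept within $O(N^{-1/2})$ of that of any rule in a ball of a reproducing kernel Hilbert space. Vovk \cite{vovk} showed that the inner product can be replaced by uniform convexity: a modulus of convexity of power type $p$ gives the regret term $O(N^{-1/p})$. The benchmark class does not have to be a ball itself. It only has to be close to one in the supremum norm, and we are free to choose the space. Can every learnable class be handled in this way?

There are reasons to expect so. Every class that is totally bounded in the supremum norm can be. On-line learnability in general is governed by certain martingale averages (\cite{rst}; see \cite{rs} for square-loss rates), and by Pisier's theorem \cite{pisier} the same averages decide whether a Banach space has an equivalent uniformly convex norm. Srebro, Sridharan, and Tewari \cite{sst} used this connection to show that mirror descent with a uniformly convex regularizer is always nearly optimal for linear losses. Their regularizer, however, is uniformly convex with respect to the norm dictated by the data, which for us is the supremum norm. Vovk's theorem asks for a space that is uniformly convex in its own norm.

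The negative results known to us concern exact embeddings. Beauzamy \cite{beauzamy} showed that a uniformly convexifying operator need not factor through a uniformly convex space. Ashlagi, Livni, Moran, and Waknine \cite{almw} recently found a class that is learnable at every margin but does not embed in any Banach space with this property. The reason is that its sample complexity grows faster than any power of the inverse margin. An obstruction of this kind says nothing about approximation to a fixed accuracy, or about classes with a polynomial rate.

We answer the question in the negative. Our class is learnable at the rate $N^{-1/2}$, and the error of approximating it is as large as it can be. Its building blocks are rules on the unit square of the form $\frac1m\log_2(1/d)$, truncated at $1$, where $d$ is the distance to an unknown straight line. They are easy to learn for all $m$ at once: the line is described by $O(m)$ bits, and a prediction error of size $\epsilon$ reveals about $\epsilon m$ of them. They are hard to approximate because they grow by the same amount on each of $m$ dyadic scales. For a function in a uniformly convex space, the average growth towards a typical line decays geometrically from scale to scale.

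This decay was discovered in the study of group actions on Banach spaces. It is due to Lafforgue \cite{laf08,laf09} over non-Archimedean fields, and Oppenheim \cite{oppenheim} and de Laat and de la Salle \cite{dlds} proved analogues over the integers and the reals. We prove the quantitative form that we need, in which the dependence on the space is explicit. It is precise enough to determine, to within a constant factor, how much the Banach-space method can lose on a finite class.

\section{Main results}\label{sec:main}

We use the protocol of \cite{vovk}, with object space $\X$ and a known bound $Y>0$:

\medskip
\noindent FOR $n=1,2,\dots$:\\
\hspace*{2em}Reality chooses an object $x_n\in\X$.\\
\hspace*{2em}Predictor, having seen $x_n$, chooses $\mu_n\in\R$.\\
\hspace*{2em}Reality reveals the label $y_n\in[-Y,Y]$.\\
END FOR.
\medskip

A \emph{proper Banach functional space} (PBFS) on $\X$ is a Banach space $\F$ of real functions on $\X$ with continuous evaluation functionals $\kk_x:f\mapsto f(x)$. We put $\cc_\F:=\sup_x\|\kk_x\|_{\F^*}$ and always assume $\cc_\F<\infty$. Theorem~1 of \cite{vovk} states that if the modulus of convexity of $\F$ is at least $(\epsilon/2)^p/p$, where $p\ge2$, then Predictor's average loss can be kept within
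\begin{equation}\label{eq:vovk}
  40Y\sqrt{\cc_\F^2+1}\,\bigl(\|D\|_\F+Y\bigr)N^{-1/p}
\end{equation}
of that of each $D\in\F$. We write $\|\cdot\|_\infty$ for the supremum norm and $\bar f$ for the function $f$ clipped to $[-1,1]$. The letters $c$ and $C$ denote positive absolute constants, whose values may change unless they carry a subscript.

\subsection*{Main theorem}

The theorems of this section are proved in \S\S\ref{sec:geometry}--\ref{sec:final}.

\begin{theorem}\label{thm:main}
There is a PBFS $\G$ of continuous functions on $[0,1]$, with $\cc_\G=1$, that has the following two properties.
\begin{itemize}
\item[(a)] Some prediction algorithm guarantees, for all $N$ and all $D\in\G$,
\begin{equation}\label{eq:main}
  \frac1N\sum_{n=1}^N(y_n-\mu_n)^2\le\frac1N\sum_{n=1}^N(y_n-D(x_n))^2+CY\bigl(\|D\|_\G+Y\bigr)N^{-1/2}.
\end{equation}
\item[(b)] For every uniformly convex PBFS $\F$ on $[0,1]$ and every $R\in[0,\infty)$,
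\[
  \sup_{\|D\|_\G\le1}\ \inf_{\|f\|_\F\le R}\|D-\bar f\|_\infty=1.
\]
\end{itemize}
\end{theorem}

The value $1$ is achieved by $f=0$. Clipping can only help, so (b) also holds with $f$ in place of $\bar f$. The elements of $\F$ are not assumed to be continuous or even measurable.

\subsection*{Logarithmic tubes}

Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. A sequence $z_1,z_2,\dots$ is \emph{predictable} if $z_n$ is a function of $\sigma_1,\dots,\sigma_{n-1}$. For a non-empty bounded set $Z$ in a normed space $U$, define
\[
  \beta_N(Z):=\frac1N\sup\E\Bigl\|\sum_{n=1}^N\sigma_nz_n\Bigr\|_U,
\]
the supremum being over predictable sequences in $Z$. When $Z$ is the unit ball we write $\beta_N(U)$. By Pisier's results \cite{pisier}, $\beta_N(\F^*)\to0$ for every uniformly convex $\F$, and $\beta_N(\F^*)=O(N^{-1/p})$ under the hypothesis of (\ref{eq:vovk}).

The \emph{sequential Rademacher complexity} \cite{rst} of a uniformly bounded class $\DD$ of prediction rules is
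\[
  \Rad_N(\DD):=\frac1N\sup\E\sup_{D\in\DD}\Bigl|\sum_{n=1}^N\sigma_nD(x_n)\Bigr|,
\]
the outer supremum being over predictable sequences in $\X$. It equals $\beta_N(Z)$ for the set $Z=\{(D(x))_{D\in\DD}:x\in\X\}$ in $\ell^\infty(\DD)$.

For an integer $m\ge2$, let
\[
  \psi_m(t):=\begin{cases}
    1&\text{if }|t|\le2^{-m},\\
    \frac1m\log_2(1/|t|)&\text{if }2^{-m}\le|t|\le1,\\
    0&\text{if }|t|\ge1.
  \end{cases}
\]
The class $\DD_m$ of \emph{logarithmic tubes} consists of the $4^{m+2}$ rules
\[
  D_{a,b}(u,v):=2\psi_m(v-au-b)-1,\qquad(u,v)\in[0,1]^2,
\]
where $a$ and $b$ range over the multiples of $2^{-m-2}$ in $[0,1)$.

\begin{theorem}\label{thm:tubes}
There are absolute constants $c_0,C_0>0$ such that the following holds for all $m\ge2$ and $N\ge1$.
\begin{itemize}
\item[(a)] $\Rad_N(\DD_m)\le C_0N^{-1/2}$.
\item[(b)] Let $\eta\in(0,1]$, and let $\F$ be a PBFS on $[0,1]^2$ with $\cc_\F\le1$ and $\beta_N(\F^*)\le1/16$. There are $D\in\DD_m$ and a finitely supported probability measure $P$ such that, for every $f\in\F$, both $\|D-\bar f\|_\infty$ and $\int|D-f|\dd P$ are at least
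\begin{equation}\label{eq:lower}
  1-\eta-C_0N\,2^{-c_0\eta m/N}\|f\|_\F.
\end{equation}
\end{itemize}
\end{theorem}

\subsection*{The price of the ambient space}

Say that $(\F,R,\epsilon)$ \emph{covers} $\DD$ if $\F\ne\{0\}$ is a PBFS with $\cc_\F\le1$ and each $D\in\DD$ satisfies $\|D-f\|_\infty\le\epsilon$ for some $f$ with $\|f\|_\F\le R$. For $Y=1$ and a known horizon $N$, such a cover gives the regret term
\begin{equation}\label{eq:general}
  4\epsilon+11(R+1)\beta_N(\F^*)
\end{equation}
against $\DD$ (see the end of \S\ref{sec:upper}). This extends (\ref{eq:vovk}) to arbitrary spaces. We therefore measure what the method can do for $\DD$ by
\[
  \Ban_N(\DD):=\inf\bigl\{\epsilon+R\beta_N(\F^*):(\F,R,\epsilon)\text{ covers }\DD\bigr\}.
\]
The space may depend on both $\DD$ and $N$.

\begin{theorem}\label{thm:price}
For every class $\DD$ of $K\ge3$ bounded prediction rules and every $N$,
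\begin{equation}\label{eq:price}
  \Rad_N(\DD)\le\Ban_N(\DD)\le6\sqrt{\frac{\ln K}{\ln\ln K}}\,\Rad_N(\DD).
\end{equation}
For all $m\ge2$ and all $N$,
\begin{equation}\label{eq:price-lower}
  \Ban_N(\DD_m)\ge c\min\left(1,\sqrt{\frac{m}{N\ln m}}\right).
\end{equation}
\end{theorem}

In view of Theorem \ref{thm:tubes}(a), the factor in (\ref{eq:price}) has the right order: it is attained by $\DD_m$ for all $N\ge m/\ln m$. Since $\Ban_N(\DD_m)\le1$, the bound (\ref{eq:price-lower}) also has the right order, for all $m$ and $N$.

\section{Implications}

\subsection*{Prediction algorithms and statistical learning}

Fix a uniformly convex PBFS $\F$ on $[0,1]$. Consider a deterministic algorithm that predicts $f_n(x_n)$ or $\bar f_n(x_n)$, where $f_n\in\F$ is computed from the first $n-1$ examples and $\|f_n\|_\F$ is bounded by some function of $n$. Mirror descent and regularized least squares in $\F$ are of this kind. By Theorem \ref{thm:main}(b), for each $N$ and $\eta>0$ there is $D$ with $\|D\|_\G\le1$ such that Reality, using the noise-free labels $y_n=D(x_n)$, can force a loss of at least $1-\eta$ on each of the first $N$ rounds.

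Independent examples do not help such rules, at least without clipping. By Theorem \ref{thm:tubes}(b), transferred to $[0,1]$ as in \S\ref{sec:final}, for each $R$ there are $D$ with $\|D\|_\G\le1$ and a distribution of the objects under which every $f$ with $\|f\|_\F\le R$ has mean squared error at least $1-\eta$.

The BBK29 algorithm of \cite{vovk} is not of the form just considered. For it, our results limit the guarantee (\ref{eq:vovk}), and we make no claim about its actual loss.

\subsection*{Regret bounds that depend only on geometry}

One might hope to improve (\ref{eq:vovk}) by using a finer invariant of $\F$ than $\beta_N$, or by using the curvature of the loss. The next corollary shows that this cannot give a useful bound for $\DD_m$ before round $cm/\ln m$.

\begin{lemma}\label{lem:dichotomy}
There is $c_1\in(0,0.07]$ such that, if $(\F,R,1/4)$ covers $\DD_m$ and $1\le N\le c_1m/\ln m$, then $R\ge3/4$ and either $\beta_N(\F^*)>1/16$ or $R\ge N$.
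\end{lemma}

\begin{proof}
The rules in $\DD_m$ take the value $1$, so $R\ge3/4$. If $\beta_N(\F^*)\le1/16$, then (\ref{eq:lower}) with $\eta=1/2$ gives
\[
  4C_0NR\ge2^{c_0m/(2N)}\ge m^{c_0\ln2/(2c_1)}.
\]
For a small enough $c_1$ and all $m\ge2$, this is at least $4C_0m^2\ge4C_0N^2$.
\end{proof}

\begin{corollary}
Under the assumptions of Lemma \ref{lem:dichotomy}, there is a PBFS $\F'$ isometric to $\F$, with $\cc_{\F'}\le1$, on which no prediction algorithm guarantees a regret term below $1/256$ at round $N$ against the ball of radius $R$, for $Y=1$.
\end{corollary}

\begin{proof}
Let $\F'$ be $\F$ regarded as a space of functions on the unit ball of $\F^*$. Use the labels $y_n=\sigma_n$, so that Predictor's expected average loss is at least $1$.

If $\beta_N(\F^*)>1/16$, take as objects a predictable sequence $z_n$ witnessing this. The infimum of the average loss over $\|f\|_\F\le1/16$ is at most $1-\frac1{8N}\|\sum_n\sigma_nz_n\|+\frac1{256}$, which has expectation less than $1-1/256$.

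Otherwise $R\ge N$. The rules $D_{0,b}$, with $b$ a multiple of $2^{-\lfloor m/2\rfloor}$, are $1$-separated in the supremum norm. Their approximants are $1/2$-separated and bounded by $5/4$. Comparing volumes gives $6^{\dim\F}\ge2^{\lfloor m/2\rfloor}$, so $\dim\F\ge m/9\ge N$. By Auerbach's lemma and the Hahn--Banach theorem there are biorthogonal unit vectors $f_1,\dots,f_N\in\F$ and $z_1,\dots,z_N\in\F^*$. On the objects $z_n$, the rule $\sum_n\sigma_nf_n$ has zero loss, and its norm is at most $R$.
\end{proof}

\subsection*{Super weakly compact operators}

An operator $J$ is \emph{super weakly compact}, or uniformly convexifying \cite{beauzamy}, if for each $\epsilon>0$ there is a bound on the length $N$ of martingales $M_n=M_0+\sum_{i\le n}\sigma_ig_i$ that stay in the unit ball and have predictable $g_i$ with $\|Jg_i\|\ge\epsilon$. Norm limits of operators that factor through uniformly convex spaces have this property. The converse fails.

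\begin{corollary}
The inclusion $J:\G\to C([0,1])$ is super weakly compact and has norm $1$. Every operator $S$ that factors through a uniformly convex space satisfies $\|J-S\|\ge1$.
\end{corollary}

\begin{proof}
Given such a martingale, choose predictable $z_n=\pm\kk_{x_n}$ with $z_n(g_n)\ge\epsilon$. Then $\E(\sum_n\sigma_nz_n)(M_N)\ge N\epsilon$. By (\ref{eq:radG}) and Lemma \ref{lem:V}(i) below, $\epsilon\le CN^{-1/2}$. If $S=S_2S_1$ with a uniformly convex middle space, the range of $S_2$ with the quotient norm is a uniformly convex PBFS. Apply Theorem \ref{thm:main}(b) with $R=\|S_1\|$.
\end{proof}

\section{Martingales in Banach spaces}\label{sec:geometry}

\subsection*{Potentials}

For a non-empty bounded $Z\subseteq U$ define
\[
  V_0(w):=\|w\|,\qquad V_{k+1}(w):=\sup_{z\in Z}\frac{V_k(w+z)+V_k(w-z)}2.
\]
By induction, $V_k$ is convex and $1$-Lipschitz, $V_k\le V_{k+1}$, and $V_N(0)=N\beta_N(Z)$. The following facts are standard (cf.\ \cite{rst,rss}).

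\begin{lemma}\label{lem:V}
\begin{itemize}
\item[(i)] Replacing $Z$ by the closed convex hull of $Z\cup(-Z)$ changes neither $V_k$ nor $\beta_N(Z)$.
\item[(ii)] If a random vector $\xi$ takes finitely many values, all in $Z\cup(-Z)$, then $\E V_k\bigl(w+\frac12(\xi-\E\xi)\bigr)\le V_{k+1}(w)$.
\item[(iii)] $\beta_N(Z)\ge(3N)^{-1/2}\sup_{z\in Z}\|z\|$, and $\beta_N(Z)\ge\sqrt{M/(6N)}\,\beta_M(Z)$ for $M\le N$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $z\mapsto V_k(w+z)+V_k(w-z)$ is even, convex, and continuous, which gives (i). In (ii), convexity bounds the left-hand side by
\[
  \tfrac12\E V_k(w+\xi)+\tfrac12V_k(w-\E\xi)\le\tfrac12\E\bigl(V_k(w+\xi)+V_k(w-\xi)\bigr).
\]

For (iii), let $S:=\sigma_1+\dots+\sigma_k$ and $\kappa:=\E|S|\ge(\E S^2)^{3/2}(\E S^4)^{-1/2}\ge\sqrt{k/3}$. Using the same $z\in Z$ for $k$ steps and applying Jensen's inequality to $|S|$, we get
\[
  V_{l+k}(w)\ge\E V_l(w+Sz)\ge\tfrac12\bigl(V_l(w+\kappa z)+V_l(w-\kappa z)\bigr).
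\]
By induction, $V_{Mk}(w)\ge\kappa V_M(w/\kappa)$. Put $w=0$. The first claim is the case $M=1$, $k=N$, and the second is the case $k=\lfloor N/M\rfloor\ge N/(2M)$.
\end{proof}

\subsection*{An inequality for unbounded increments}

We need a consequence of $\beta_N(U)\le1/16$ that can be iterated. Write $\|\xi\|_2:=(\E\|\xi\|^2)^{1/2}$ and $\gamma:=(1-1/400)^{1/2}$.

\begin{lemma}\label{lem:L2}
Suppose $\beta_N(U)\le1/16$. Let $d_1,\dots,d_{2N}$ be $U$-valued martingale differences with respect to finite $\sigma$-algebras $\mathcal A_0\subseteq\dots\subseteq\mathcal A_{2N}$. Then
\[
  \Bigl\|\frac1{2N}\sum_{i=1}^{2N}d_i\Bigr\|_2^2\le\frac{\gamma^2}{2N}\sum_{i=1}^{2N}\|d_i\|_2^2.
\]
The same holds for differences with values in $L^2(\R;U)$.
\end{lemma}

\begin{proof}
Normalize so that $\frac1{2N}\sum_i\|d_i\|_2^2=1$, and suppose that the left-hand side exceeds $\gamma^2$. Put
\[
  s_i:=\|d_i\|,\qquad s:=\frac1{2N}\sum_{i\le2N}s_i,\qquad t:=\frac1N\sum_{i\le N}s_i.
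\]
Then $\gamma<\|s\|_2\le1$, so $\frac1{2N}\sum_i\|s_i-s\|_2^2=1-\|s\|_2^2\le1/400$. Hence $\frac1N\sum_{i\le2N}\|s_i-s\|_2\le0.1$, and the triangle inequality gives
\begin{equation}\label{eq:close}
  \|t\|_2\le1.1,\qquad\frac1N\sum_{i>N}\|s_i-t\|_2\le0.1.
\end{equation}

For $i>N$, let $\xi_i$ be the radial projection of $d_i$ onto the ball of radius $t$, and let $r_i:=d_i-\xi_i$, so that $\|r_i\|\le|s_i-t|$. Writing $\E_i$ for the expectation given $\mathcal A_i$, we have
\[
  d_i=(\xi_i-\E_{i-1}\xi_i)+(r_i-\E_{i-1}r_i).
\]
Let $W:=\|\frac1N\sum_{i>N}(\xi_i-\E_{i-1}\xi_i)\|$. Clearly $W\le2t$. Since $t$ is $\mathcal A_N$-measurable, $N$ conditional applications of Lemma \ref{lem:V}(ii) give $\E_NW\le2t\beta_N(U)\le t/8$. Thus $\E W^2\le\E(2tW)\le\E t^2/4$. Now (\ref{eq:close}) yields
\[
  \Bigl\|\frac1{2N}\sum_id_i\Bigr\|_2\le\frac{\|t\|_2+\|W\|_2+0.2}2\le0.925<\gamma,
\]
a contradiction. For $L^2(\R;U)$, apply the inequality at almost every point of $\R$ and integrate.
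\end{proof}

\section{Competing with logarithmic tubes}\label{sec:upper}

This section proves Theorem \ref{thm:tubes}(a) and describes the algorithm behind (\ref{eq:main}).

\subsection*{Counting corrections}

A \emph{learner} assigns a rule $H_s:\X\to[-1,1]$ to every finite sequence $s=((x_1,e_1),\dots,(x_k,e_k))$ of objects and signs. We call $s$ an \emph{$\epsilon$-correction sequence} for $D$ if
\[
  e_i\bigl(D(x_i)-H_{s_{<i}}(x_i)\bigr)>\epsilon,\qquad i=1,\dots,k,
\]
where $s_{<i}$ consists of the first $i-1$ terms of $s$. Let $L$ be a positive integer. A class $\DD$ of $[-1,1]$-valued rules is \emph{$L$-correctable} if, for each $\epsilon\in(0,1]$, there is a learner whose $\epsilon$-correction sequences, for all $D\in\DD$, have length at most $L/\epsilon$.

The next proof combines two classical devices, halving \cite{littlestone} and volume reduction \cite{mt}.

\begin{lemma}\label{lem:correct}
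Every $\DD_m$ is $20$-correctable.
\end{lemma}

\begin{proof}
Suppose $\epsilon m\le8$. Let $H_s(x)$ be a median of the values $D(x)$ over those $D\in\DD_m$ for which $s$ is an $\epsilon$-correction sequence, or $0$ if there are none. Each correction at least halves the number of such $D$. So there are at most $2m+4\le20/\epsilon$ corrections.

Now suppose $\epsilon m>8$, and put $\kappa:=2^{-\epsilon m/2}$. For $x=(u,v)$ let $\tilde x:=(v,-u,-1)$, so that $v-au-b=\langle w^*,\tilde x\rangle$ with $w^*:=(1,a,b)$. The learner keeps a symmetric convex body $\Omega\subseteq\R^3$, initially $[-1,1]^3$, and predicts
\[
  H(x):=2\psi_m(W(x))-1,\qquad W(x):=\max_{w\in\Omega}|\langle w,\tilde x\rangle|.
\]
When corrected at $x$, it intersects $\Omega$ with the slab $|\langle w,\tilde x\rangle|\le\kappa W(x)$.

We claim that, along an $\epsilon$-correction sequence for $D_{a,b}$, the body $\Omega$ always contains $w^*$ and the cube $Q:=[-2^{-m}/3,2^{-m}/3]^3$. Indeed, while $w^*\in\Omega$ we have $H\le D_{a,b}$. So a correction at $x$ means that
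\[
  \psi_m(t)>\psi_m(W(x))+\epsilon/2,\qquad t:=\max\bigl(|\langle w^*,\tilde x\rangle|,2^{-m}\bigr).
\]
Here $\psi_m(t)>0$ and $\psi_m(W(x))<1$. Therefore $\psi_m(t)=\frac1m\log_2(1/t)$ and $\psi_m(W(x))\ge\frac1m\log_2(1/W(x))$. It follows that $t<\kappa W(x)$, so the slab contains both $w^*$ and $Q$.

By Brunn's theorem, the central section of $\Omega$ is the largest of its sections orthogonal to $\tilde x$. Moreover, $\Omega$ contains two cones over that section with apexes at the levels $\pm W(x)$. Hence the slab retains at most the fraction $3\kappa\le2^{-\epsilon m/4}$ of the volume. The initial volume is $27\cdot2^{3m}\le2^{4m}$ times that of $Q$, because $m>8$. So there are at most $16/\epsilon$ corrections.
\end{proof}

\subsection*{Chaining}

We must avoid any factor of $\ln N$. The idea of doing so by chaining with fractional, or randomized, covers comes from \cite{alon,bdr}. We include a direct proof of the case we need.

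\begin{lemma}\label{lem:chain}
If $\DD$ is $21$-correctable, then $\Rad_N(\DD)\le CN^{-1/2}$ for all $N$.
\end{lemma}

\begin{proof}
Put $L:=21$ and fix a predictable sequence $x_1,\dots,x_N$. For $j\ge0$, let $S_j$ be a random set of rounds, independent of the signs $\sigma$, that contains each round independently with probability $\pi_j:=\min(1,8^j/N)$.

Given $D$, run the learner for $\epsilon=2^{-j}$ along $x_1,\dots,x_N$. On each round $n\in S_j$, correct it at $x_n$ repeatedly until its error there is at most $\epsilon$. Make no other corrections. Let $g^j_n(D)$ be its prediction for $x_n$ after the corrections of round $n$, and put $g_n^{-1}(D):=0$.

Fix $\sigma$ and $D$. Call round $n$ bad if the error at $x_n$ exceeds $\epsilon$ at the start of the round. This event is independent of $\{n\in S_j\}$, and each bad round in $S_j$ uses a correction. So the expected number of bad rounds is at most $L2^j/\pi_j$. The error of $g^j_n(D)$ exceeds $\epsilon$ only on bad rounds outside $S_j$, and there are none when $\pi_j=1$. In all cases,
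\begin{equation}\label{eq:approx}
  \E_S\sum_n\bigl(D(x_n)-g^j_n(D)\bigr)^2\le(1+4L)4^{-j}N,\qquad j\ge-1.
\end{equation}
Moreover, $D(x_n)=\sum_{j\ge0}\Delta^j_n(D)$, where $\Delta^j_n:=g^j_n-g^{j-1}_n$.

Now fix the sets $S_j$ instead. A run at level $j$ is described by a list of at most $L2^j$ pairs, each consisting of a round in $S_j$ and a sign. There are at most $(2|S_j|+1)^{L2^j}$ such lists. Each of them, used for all $\sigma$, defines a predictable sequence of predictions. Hence there is a family of $M_j$ predictable sequences such that, for all $\sigma$ and $D$, both $\Delta^j(D)$ and $-\Delta^j(D)$ agree at $\sigma$ with members of the family. Since $\E|S_j|\le8^j$, Jensen's inequality gives $\E_S\ln M_j\le C(j+1)2^j$.

Every predictable sequence $\Delta$ satisfies $\E\exp(\lambda\sum_n\sigma_n\Delta_n-\frac{\lambda^2}2\sum_n\Delta_n^2)\le1$ for $\lambda>0$. Summing over the family and using Jensen's inequality,
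\[
  \E_\sigma\sup_D\Bigl(\Bigl|\sum_n\sigma_n\Delta^j_n(D)\Bigr|-\frac\lambda2\sum_n\Delta^j_n(D)^2\Bigr)\le\frac{\ln M_j}\lambda.
\]
Let $D_\sigma\in\DD$ be any rule depending only on $\sigma$. Average over the sets, use (\ref{eq:approx}) for $j$ and $j-1$, and take $\lambda=2^{3j/2}N^{-1/2}$. This gives
\[
  \E\Bigl|\sum_n\sigma_n\Delta^j_n(D_\sigma)\Bigr|\le C\lambda4^{-j}N+\frac{C(j+1)2^j}\lambda=C(j+2)2^{-j/2}\sqrt N.
\]
Summing over $j\ge0$ proves the lemma.
\end{proof}

Lemmas \ref{lem:correct} and \ref{lem:chain} prove Theorem \ref{thm:tubes}(a).

\subsection*{The prediction algorithm}

We use the balancing step of Vovk's BBK29 algorithm, with the norm replaced by the potentials $V_k$, in the manner of \cite{rss}. No claim of computational efficiency is made.

Let $Y=1$ and let $\DD$ be any class of $[-1,1]$-valued rules. Equip $U:=\R\times\ell^\infty(\DD)$ with the maximum norm, and put $\Phi(\mu,x):=(\mu,(D(x))_{D\in\DD})$ for $\mu\in[-1,1]$. Define $V_k$ using the range of $\Phi$ as $Z$. For a horizon $M$, start from $w_0:=0$.

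\medskip
\noindent FOR $n=1,\dots,M$:\\
\hspace*{2em}Given $x_n$, let $\phi(y,\mu):=V_{M-n}\bigl(w_{n-1}+\frac12(y-\mu)\Phi(\mu,x_n)\bigr)$.\\
\hspace*{2em}If $\phi(1,\cdot)-\phi(-1,\cdot)$ has a zero in $[-1,1]$, predict such a zero $\mu_n$;\\
\hspace*{4em}otherwise, let $\mu_n\in\{-1,1\}$ be the sign of this continuous function.\\
\hspace*{2em}Given $y_n$, let $w_n:=w_{n-1}+\frac12(y_n-\mu_n)\Phi(\mu_n,x_n)$.\\
END FOR.
\medskip

At a zero, the common value of $\phi(\pm1,\mu_n)$ equals $\E\phi(y,\mu_n)$ for a random sign $y$ with mean $\mu_n$. By Lemma \ref{lem:V}(ii), it is at most $V_{M-n+1}(w_{n-1})$. If there is no zero, the larger of the two values is $\phi(\mu_n,\mu_n)=V_{M-n}(w_{n-1})$, which obeys the same bound. As $\phi$ is convex in $y$, the sequence $V_{M-n}(w_n)$ does not increase. Therefore, for $N\le M$,
\begin{equation}\label{eq:balance}
  \Bigl\|\sum_{n=1}^N(y_n-\mu_n)\Phi(\mu_n,x_n)\Bigr\|_U\le2V_M(0)\le2\sqrt M+2M\Rad_M(\DD).
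\end{equation}

For any rule $f$,
\begin{equation}\label{eq:square}
  (y_n-\mu_n)^2-(y_n-f(x_n))^2\le2(y_n-\mu_n)(f(x_n)-\mu_n).
\end{equation}
If $f=\sum_it_iD_i$ with $D_i\in\DD$, the total regret to $f$ is thus at most $2(\sum_i|t_i|+1)$ times the left-hand side of (\ref{eq:balance}).

To obtain (\ref{eq:general}), take $M=N$ and let $\DD$ be the unit ball of $\F$. Then $\Rad_N(\DD)\le\beta_N(\F^*)$, and $N^{-1/2}\le\sqrt3\,\beta_N(\F^*)$ by Lemma \ref{lem:V}(iii). Changing $f$ by at most $\epsilon$ changes the right-hand side of (\ref{eq:square}) by at most $4\epsilon$.

\section{Averages along lines}\label{sec:lower}

This section proves Theorem \ref{thm:tubes}(b). Throughout, $U$ is a finite-dimensional normed space with $\beta_N(U)\le1/16$.

\begin{proposition}\label{prop:radon}
Let $\Psi:[0,1]\times\R\to U$ be measurable, vanish outside $[0,1]^2$, and satisfy $\|\Psi\|\le1$. For all $r\in(0,1]$,
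\[
  \left(\int_0^1\!\!\int_\R\Bigl\|\int_0^1\bigl(\Psi(u,au+b+r)-\Psi(u,au+b)\bigr)\dd u\Bigr\|^2\dd b\dd a\right)^{1/2}\le CNr^{c/N}.
\]
\end{proposition}

The closest earlier estimate is Proposition 4.3 of \cite{dlds}, stated for actions of the Heisenberg group. It has decay of the form $q^{\sqrt{\ln(1/r)}}$, with $q<1$ depending on the space. A bound of that strength would suffice for Theorem \ref{thm:main} but not for Theorem \ref{thm:price}. Our induction over scales follows Lafforgue's use of the fast Fourier transform \cite{laf09}.

\subsection*{One frequency band}

Let $E$ consist of the functions $g\in L^2(\R;U)$ whose Fourier transform is supported in $\{1/2\le|\omega|\le2\}$. The shifts $(\tau_sg)(v):=g(v+s)$ are isometries of $E$. There is an absolute constant $B$ such that, for all $g\in E$ and all $s$,
\begin{equation}\label{eq:bernstein}
  \|\tau_sg-g\|\le B|s|\,\|g\|,\qquad\Bigl\|\int_0^s\tau_tg\dd t\Bigr\|\le B\|g\|.
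\end{equation}
To see this, take a real Schwartz function $\varphi$ such that the Fourier transform of $\varphi'$ equals $1$ on the band. Then $g=\varphi'*g$. The two functions in (\ref{eq:bernstein}) are the convolutions of $g$ with $\tau_s\varphi'-\varphi'$ and $\tau_s\varphi-\varphi$, whose $L^1$ norms are at most $|s|\,\|\varphi''\|_1$ and $2\|\varphi\|_1$.

Give bounded intervals $I$ and $J$ their uniform probability measures. Consider the operator from $L^2(I;E)$ to $L^2(J;E)$ that maps $F$ to the function
\begin{equation}\label{eq:transform}
  a\mapsto\frac1{|I|}\int_I\tau_{au}F(u)\dd u.
\end{equation}
Its norm is at most $1$ and depends only on $T=|I|\,|J|$. Indeed, we may rescale $u$ and $a$ by reciprocal factors. Translating $I$ by $u_0$ applies the isometry $\tau_{au_0}$ to the output, and translating $J$ by $a_0$ applies $\tau_{a_0u}$ to the input. Denote this norm by $\theta(T)$.

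\begin{lemma}\label{lem:band}
There is an absolute constant $c\in(0,1/2]$ such that $\theta(T)\le2T^{-c/N}$ for all $T>0$.
\end{lemma}

\begin{proof}
Fix an integer $\lambda\ge2$ so large that, with $\delta:=4B/\lambda$,
\[
  \gamma_1:=(\gamma+2\delta)(1+2/\lambda)^{1/2}<1.
\]
Both $\lambda$ and $\gamma_1$ are absolute constants. Put $\Lambda:=\lambda^{4N+1}$. We will show that, for every positive integer $T$,
\begin{equation}\label{eq:step}
  \theta(\Lambda T)\le\gamma_1\theta(T).
\end{equation}

Let $I=[0,1]$ and $J=[0,\Lambda T]$, and write $\|\cdot\|_2$ for the norm in $L^2(J;E)$. Take $F$ of norm $1$ in $L^2(I;E)$, extend it by zero, and let $G$ be its image under (\ref{eq:transform}). Put
\[
  l_i:=\lambda^{4N-2i}\quad(0\le i\le2N),\qquad t_i:=\lambda^{2i-1-4N}\quad(1\le i\le2N).
\]
Then $t_il_i=1/\lambda$, $t_il_{i-1}=\lambda$, and $t_i\le1/\lambda$. Let $\E_i$ be the conditional expectation given the partition of $J$ into intervals of length $l_i$. These partitions are nested.

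We first average over short intervals. For $u,a\in\R$ define
\[
  G_u(a):=\Lambda\int_0^{1/\Lambda}\tau_{aw}F(u+w)\dd w,\qquad
  \rho(u):=\theta(T)\Bigl(\Lambda\int_0^{1/\Lambda}\|F(u+w)\|^2\dd w\Bigr)^{1/2}.
\]
Then $\|G_u\|_2\le\rho(u)$ by the definition of $\theta(T)$, and $\int_\R\rho^2=\theta(T)^2$. By Fubini's theorem, $G(a)=\int_\R\tau_{au}G_u(a)\dd u$. Shifting $u$ by each $t_i$ and averaging, we obtain
\begin{equation}\label{eq:split}
  G(a)=\int_{-2/\lambda}^1\tau_{au}\Bigl(\frac1{2N}\sum_{i=1}^{2N}\tau_{at_i}G_{u+t_i}(a)\Bigr)\dd u.
\end{equation}

Next we show that $G_u$ varies slowly. The function $G_u(\cdot+s)-G_u$ is obtained in the same way as $G_u$, from the input $w\mapsto\tau_{sw}F(u+w)-F(u+w)$. For $|s|\le l_0$ we have $|sw|\le1/\lambda$, so its norm is at most $B\rho(u)/\lambda$ by (\ref{eq:bernstein}). Therefore
\begin{equation}\label{eq:slow}
  \|G_u-\E_0G_u\|_2^2\le\frac1{l_0}\int_{-l_0}^{l_0}\|G_u(\cdot+s)-G_u\|_2^2\dd s\le2\bigl(B\rho(u)/\lambda\bigr)^2.
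\end{equation}

The terms of the sum in (\ref{eq:split}) are now close to martingale differences. Fix $u$ and put
\[
  h_i:=\E_0G_{u+t_i},\qquad g_i(a):=\tau_{at_i}h_i(a),\qquad d_i:=\E_ig_i-\E_{i-1}g_i.
\]
The function $h_i$ is constant on each cell of each of our partitions. The first inequality in (\ref{eq:bernstein}) and $t_il_i=1/\lambda$ give $\|g_i-\E_ig_i\|\le B\|h_i\|/\lambda$ at every $a$. The second inequality and $t_il_{i-1}=\lambda$ give $\|\E_{i-1}g_i\|\le B\|h_i\|/\lambda$. Together with (\ref{eq:slow}), this shows that the $i$th term of the sum is within $\delta\rho(u+t_i)$ of $d_i$ in $L^2(J;E)$. In particular, $\|d_i\|_2\le(1+\delta)\rho(u+t_i)$.

By Lemma \ref{lem:L2}, the expression in parentheses in (\ref{eq:split}) has norm at most
\[
  (\gamma+2\delta)\Bigl(\frac1{2N}\sum_i\rho(u+t_i)^2\Bigr)^{1/2}.
\]
Integrating over $u$ and using the Cauchy--Schwarz inequality gives $\|G\|_2\le\gamma_1\theta(T)$. This proves (\ref{eq:step}).

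Thus $\theta(\Lambda^k)\le\gamma_1^k$. If $\Lambda^k\le T<\Lambda^{k+1}$, cover $[0,T]$ by at most $2T/\Lambda^k$ intervals of length $\Lambda^k$. We get $\theta(T)\le\sqrt2\,\gamma_1^k\le2T^{-\alpha}$, where $\alpha:=\ln(1/\gamma_1)/\ln\Lambda\ge c/N$. For $T<1$ the claim is trivial.
\end{proof}

\subsection*{Summing over the bands}

\begin{proof}[Proof of Proposition \ref{prop:radon}]
Take a real even Schwartz function $\chi$ such that $\hat\chi$ is supported in $\{1/2\le|\omega|\le2\}$ and $\sum_{j\in\mathbb Z}\hat\chi(2^{-j}\omega)=1$ for $\omega\ne0$. Put $\chi_j(v):=2^j\chi(2^jv)$ and
\[
  F_j(u):=(\tau_r\chi_j-\chi_j)*\Psi(u,\cdot),
\]
so that $\|F_j(u)\|\le C\min(1,2^jr)$. As $U$ is finite-dimensional, Plancherel's theorem shows that $\sum_jF_j$ converges in $L^2$ to the function $u\mapsto\tau_r\Psi(u,\cdot)-\Psi(u,\cdot)$.

We have to bound the image of this function under (\ref{eq:transform}), with $I=J=[0,1]$. Dilating the variable $v$ by $2^j$ moves $F_j(u)$ into $E$ and replaces $J$ by $[0,2^j]$. With $\alpha:=c/N\le1/2$, Lemma \ref{lem:band} bounds the total by
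\[
  C\sum_j\theta(2^j)\min(1,2^jr)\le Cr\sum_{2^j\le1/r}2^{(1-\alpha)j}+C\sum_{2^j>1/r}2^{-\alpha j}\le\frac{Cr^\alpha}\alpha.\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem \ref{thm:tubes}(b)}

If $\eta m<3$, take $D=D_{0,0}$ and concentrate $P$ at $(0,0)$. Both errors are at least $1-\|f\|_\F$, which suffices for large $C_0$. So assume $\eta m\ge3$, and put $r:=2^{1-\eta m}\le1/4$.

Let $[\,\cdot\,]$ denote rounding each coordinate down to a multiple of $2^{-m-2}$. Apply Proposition \ref{prop:radon} to $\Psi(x):=\kk_{[x]}$, $x\in[0,1]^2$, whose values span a finite-dimensional subspace of $\F^*$. There is $(a,b)\in[0,1/4]\times[1/4,1/2]$ at which the inner integral has norm at most $\Delta:=4CNr^{c/N}$. The points
\[
  x(u):=[(u,au+b)],\qquad x'(u):=[(u,au+b+r)]
\]
lie in the square, and every $f\in\F$ satisfies
\begin{equation}\label{eq:two-lines}
  \int_0^1\bigl(f(x(u))-f(x'(u))\bigr)\dd u\le\Delta\|f\|_\F.
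\end{equation}

Let $D:=D_{[a],[b]}$. Rounding $a,b,u,v$ changes $v-au-b$ by at most $2^{-m}\le r/2$. Hence, for all $u$,
\[
  D(x(u))=1,\qquad D(x'(u))\le2\psi_m(r/2)-1=2\eta-1.
\]
Let $P$ be the equal mixture of the distributions of $x(u)$ and $x'(u)$ for uniform $u$. By (\ref{eq:two-lines}), $\int|D-f|\dd P\ge1-\eta-\Delta\|f\|_\F/2$.

For some $u$ the integrand in (\ref{eq:two-lines}) is at most $\Delta\|f\|_\F$. This remains true for $\bar f$, since clipping is non-decreasing and $1$-Lipschitz. So $\|D-\bar f\|_\infty$ obeys the same lower bound. Substituting the value of $r$ gives (\ref{eq:lower}).\qed

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:price}}\label{sec:final}

\subsection*{The space $\G$}

Choose disjoint open intervals $I_m\subseteq[0,1]$, $m\ge2$, and a non-degenerate closed interval $I'_m$ inside each. Let $\omega_m:[0,1]\to[0,1]$ be continuous, equal to $1$ on $I'_m$, and equal to $0$ outside $I_m$. Let $\Gamma_m:[0,1]\to[0,1]^2$ be a Peano curve that maps $I'_m$ onto the square. Put
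\[
  \DD:=\{\omega_m\cdot(D\circ\Gamma_m):m\ge2,\ D\in\DD_m\}.
\]
Let $\G$ consist of the sums $\sum_it_iD_i$ with $D_i\in\DD$ and $\sum_i|t_i|<\infty$, normed by the infimum of $\sum_i|t_i|$ over all representations. This is a quotient of $\ell^1$ and a PBFS of continuous functions, with $\cc_\G=1$.

The class $\DD$ is $21$-correctable. Predict $0$ until the first correction, whose position identifies $m$. From then on predict $\omega_m\cdot(H_s\circ\Gamma_m)$, where $H$ is the learner of Lemma \ref{lem:correct}. As $0\le\omega_m\le1$, every further $\epsilon$-correction at $x$ is an $\epsilon$-correction of $H$ at $\Gamma_m(x)$. By Lemma \ref{lem:chain},
\begin{equation}\label{eq:radG}
  \Rad_N\bigl(\{D:\|D\|_\G\le1\}\bigr)=\Rad_N(\DD)\le CN^{-1/2}.
\end{equation}

Run the algorithm of \S\ref{sec:upper} afresh on consecutive blocks of $1,2,4,\dots$ rounds. Summing (\ref{eq:balance}) over the blocks bounds its left-hand side by $C\sqrt N$ for all $N$. Now (\ref{eq:square}) gives (\ref{eq:main}) for $Y=1$, and the general case follows by scaling. This proves (a).

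For (b), rescale the norm so that $\cc_\F\le1$, and fix $N$ with $\beta_N(\F^*)\le1/16$. Let $\zeta:[0,1]^2\to I'_m$ be a right inverse of $\Gamma_m$. The functions $f\circ\zeta$, $f\in\F$, with the quotient norm, form a PBFS on the square. Its evaluation functionals have norm at most $1$, and its dual is isometric to a subspace of $\F^*$. By Theorem \ref{thm:tubes}(b), some $D\in\DD$ satisfies
\[
  \|D-\bar f\|_\infty\ge1-\eta-C_0N2^{-c_0\eta m/N}R\qquad\text{whenever }\|f\|_\F\le R.
\]
Let $m\to\infty$ and then $\eta\to0$.\qed

\subsection*{Finite classes}

The first inequality in (\ref{eq:price}) is the triangle inequality. For the second, we may assume by homogeneity that $\DD=\{D_1,\dots,D_K\}$ has $\max_i\|D_i\|_\infty=1$. Put $p:=4\ln K/\ln\ln K$, so that $p\ge2$ and $K^{1/p}=(\ln K)^{1/4}\le\sqrt p$. With $q:=p/(p-1)$, define a norm on $\R^K$ by
\[
  |t|:=\max\Bigl(\|t\|_q,\ \Bigl\|\sum_it_iD_i\Bigr\|_\infty\Bigr).
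\]
Let $\F$ be the span of $\DD$ with the quotient norm induced by $t\mapsto\sum_it_iD_i$. Then $(\F,1,0)$ covers $\DD$, and $\F^*$ is a subspace of $U:=(\R^K,|\cdot|)^*$.

Every vector in the unit ball of $U$ can be written as $z'+z''$, where $z'$ lies in the closed convex hull of the vectors $\pm(D_i(x))_{i\le K}$, $x\in\X$, and $\|z''\|_p\le1$. Also, $\|\cdot\|_U\le\|\cdot\|_p\le K^{1/p}\|\cdot\|_\infty$. We treat the components $z'$ by Lemma \ref{lem:V}(i). For the components $z''$ we iterate the inequality
\[
  \tfrac12\bigl(\|w+z\|_p^2+\|w-z\|_p^2\bigr)\le\|w\|_p^2+(p-1)\|z\|_p^2,
\]
valid for $p\ge2$ \cite{bcl}. This gives
\[
  \beta_N(\F^*)\le K^{1/p}\Rad_N(\DD)+\sqrt{p/N}\le(1+\sqrt3)\sqrt p\,\Rad_N(\DD),
\]
where the last step uses Lemma \ref{lem:V}(iii). Since $2(1+\sqrt3)<6$, (\ref{eq:price}) follows.

It remains to prove (\ref{eq:price-lower}). Let $(\F,R,\epsilon)$ cover $\DD_m$. We may assume $\epsilon\le1/4$, so that $R\ge3/4$. Put $M:=\min(N,\lfloor c_1m/\ln m\rfloor)$. If $M=0$, then $m/\ln m<1/c_1$, and the bound $R\beta_N(\F^*)\ge\frac34(3N)^{-1/2}$ suffices.

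If $M\ge1$, Lemma \ref{lem:dichotomy} shows that either $\beta_M(\F^*)>1/16$ or $R\ge M$. As $\beta_M(\F^*)\ge(3M)^{-1/2}$, in both cases $R\beta_M(\F^*)\ge3/64$. By Lemma \ref{lem:V}(iii),
\[
  R\beta_N(\F^*)\ge\frac3{64}\sqrt{\frac M{6N}}\ge c\min\left(1,\sqrt{\frac m{N\ln m}}\right).
\]
This completes the proof of Theorem \ref{thm:price}.\qed

\end{document}
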